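\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\hth}{\hat{\boldsymbol{\theta}}}
\newcommand{\bps}{\boldsymbol{\psi}}
\newcommand{\bgam}{\boldsymbol{\gamma}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bPs}{\boldsymbol{\Psi}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\tph}{\tilde{\boldsymbol{\varphi}}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\tQ}{\tilde{\mathbf{Q}}}
\newcommand{\tH}{\tilde{\mathbf{h}}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bzro}{\mathbf{0}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\title{An Elementary Proof of Asymptotic Normality in the Cox Model\\
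with Covariate Measurement Error and Unknown Changepoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Cox model with a threshold effect, the slope of a covariate changes at a point that usually has to be estimated. If that covariate is measured with error, the naive and simple regression calibration (RC1) estimators maximize a partial likelihood that is both misspecified and nondifferentiable. Agami, Zucker and Spiegelman (2018) obtained their asymptotic normality by combining Huber's argument for nonsmooth estimating equations with Donsker theory. We give a short proof from Bernstein's inequality, a union bound and the ordinary central limit theorem. A single bound on the increments of the score shows that a maximizer nearly solves the score equations, gives its rate, and gives its linear expansion. The proof covers time-dependent normal covariates and left truncation, needs no structural assumption on the covariate paths and no lower bound on the probability of being at risk, and yields a rate for the remainder.
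\end{abstract}

\section{Introduction}

Agami, Zucker and Spiegelman (2018), hereafter AZS, studied survival data with hazard
\begin{equation}\label{model}
\lambda(t)=\lambda_0(t)\exp\{\bgam_0^T\bZ(t)+\beta_0X(t)+\omega_0(X(t)-\tau_0)_+\},
\end{equation}
where $x_+=\max(x,0)$ and the changepoint $\tau_0$ is unknown. The covariates $\bZ(t)\in\mathbb{R}^p$ are recorded exactly, but $X(t)$ is seen only through a surrogate $W(t)=X(t)+U$. The main theorem of AZS is a linear expansion for the naive and RC1 estimators (their Theorem 1), with asymptotic normality as its consequence (their Corollary 1). Following K\"uchenhoff and Wellisch (1997), they adapt the multiscale covering argument of Huber (1967, Lemma 3). Since the Cox score is not a sum of independent terms, they also need a functional central limit theorem for the risk-set sums. Here we prove both results without either tool.

The closest other work treats the same kind of changepoint without measurement error (Gandy, Jensen and L\"utkebohmert, 2005; Jensen and L\"utkebohmert, 2008), or measurement error with a known changepoint (Agami, Zucker and Spiegelman, 2020). Lin and Wei (1989) found the influence function for a misspecified Cox model with a linear predictor. Hjort and Pollard (1993) gave short proofs for the ordinary Cox model using concavity, which is lost when the changepoint is estimated.

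Our ingredients are classical. The use of Bernstein's inequality on a grid goes back to Bahadur (1966); see He and Shao (1996) for such expansions when the score has independent summands. The projection in Lemma 2 is that of Hoeffding (1948). The comparison of one-sided derivatives at the maximizer is taken from Lemma 1 of AZS. What we add is a way of applying the grid argument directly to the partial likelihood score.

Section 2 fixes the setting and the estimators. The results are stated in Section 3, summarized in Section 4, and proved in Section 5.

\section{Methods Considered}

\subsection{Setting, Notation, and Background}

The setting is that of AZS. There are $n$ independent and identically distributed individuals, and we omit the subscript for a generic one. Given $\bZ(t)=z$, the covariate $X(t)$ is $N(\mu_x(z),\sigma_x^2)$, with $\mu_x$ affine and $\sigma_x>0$. The error $U$ is $N(0,\sigma_u^2)$ and is independent of the covariates. An individual enters at time $\tilde T$ and leaves at time $T\le t^*<\infty$, with $\delta=1$ if a failure is observed and $\delta=0$ otherwise. Put
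\[
Y(t)=I(\tilde T\le t\le T),\qquad y(t)=E\,Y(t),\qquad d\tilde F(t)=E[Y(t)\lambda(t)]\,dt .
\]
As in AZS, entry, censoring and measurement error are noninformative, so that observed failures have intensity $Y(t)\lambda(t)$. We use this only through the formula
\begin{equation}\label{int}
E[\delta f(T)]=\int_0^{t^*}E[f(t)Y(t)\lambda(t)]\,dt,
\end{equation}
where $f(t)$ is any nonnegative Borel function of $(t,Y(t),W(t),\bZ(t))$. In particular, $\tilde F$ is the distribution of $T$ restricted to $\{\delta=1\}$. Almost surely no failure occurs where $y(t)=0$, and such times are left out of all sums and integrals.

The parameter is $\bth=(\bps,\tau)$, with $\bps=(\bgam,\beta,\omega)$. The standing assumptions are as follows.

\medskip
\noindent GA1. The target $\bth^*$, specified in Condition A below, lies in the interior of a compact set $\Theta$.

\noindent GA2. The paths of $W$ and $\bZ$ are left-continuous, and $\bZ$ is bounded.

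\noindent GA3. $\sup_t\lambda_0(t)<\infty$.

\medskip
\noindent AZS also assume $y(t^*)>0$ and a finite-dimensional structure for the covariate paths (their GA4). We need neither.

\subsection{Description of the Methods Examined}

Both methods fit (\ref{model}) with a substitute $G(t)$ in place of $X(t)$.

\head{A. Naive Method:} $G(t)=W(t)$.

\head{B. RC1 Method:} $G(t)=E[X(t)\mid W(t),\bZ(t)]$. As in the theorem of AZS, this calibration function is treated as known.

\medskip
In either case $G(t)$ is, given $\bZ(t)$, normal with bounded mean and a fixed positive variance. The working relative risk and its logarithmic gradient are
\begin{align*}
R(t,\bth)&=\exp\{\bgam^T\bZ(t)+\beta G(t)+\omega(G(t)-\tau)_+\},\\
\bxi(t,\bth)&=\big(\bZ(t)^T,\ G(t),\ (G(t)-\tau)_+,\ -\omega I\{G(t)>\tau\}\big)^T,
\end{align*}
where the derivative in $\tau$ is taken from the right. Let
\[
S^{(0)}(t,\bth)=\frac1n\sum_{j=1}^nY_j(t)R_j(t,\bth),\qquad
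S^{(1)}(t,\bth)=\frac1n\sum_{j=1}^nY_j(t)R_j(t,\bth)\bxi_j(t,\bth),
\]
and write $s^{(k)}=ES^{(k)}$ and $\be=s^{(1)}/s^{(0)}$. Up to an additive constant the log partial likelihood is
\[
l_p(\bth)=\sum_{i=1}^n\delta_i\{\log R_i(T_i,\bth)-\log S^{(0)}(T_i,\bth)\},
\]
and the normalized score is
\[
\bPs_n(\bth)=\frac1n\sum_{i=1}^n\delta_i\left\{\bxi_i(T_i,\bth)-\frac{S^{(1)}(T_i,\bth)}{S^{(0)}(T_i,\bth)}\right\}.
\]

\section{Asymptotic Properties of the Naive and RC1 Estimators}

\subsection{Description}

Two observations make the proof short. First, over a distance $n^{-1/2}$ the centered score fluctuates by about $n^{-3/4}$, whereas the theorem requires only $o_p(n^{-1/2})$. We can therefore give up a factor $n^\epsilon$, and at that price a union bound over one grid gives uniformity in $\bth$. Second, the score involves the risk sets only at the observed failure times. There are at most $n$ of these, so the same union bound takes care of time.

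To record this loss, write $A_n\preceq b_n$ if, for every $\epsilon>0$, the probability tends to one that $\|A_n\|\le n^\epsilon b_n$ holds \emph{simultaneously} for all parameter values and indices appearing on the two sides. Such bounds can be added and multiplied. The notation is a variant of the stochastic domination of Erd\H{o}s, Knowles and Yau (2013). We also put
\[
\rho(x)=\left(\frac xn+\frac1{n^2}\right)^{1/2}.
\]

\subsection{Asymptotic Normality}

Let $\tph_i(\bth)=\delta_i\{\bxi_i(T_i,\bth)-\be(T_i,\bth)\}$ and $\tQ(\bth)=E\,\tph_i(\bth)$.

\head{Condition A.} $\tQ(\bth^*)=\bzro$, and $\tQ$ has a nonsingular derivative $\bLam$ at $\bth^*$.

\medskip
We check in Section 5 that $\tQ$ is the gradient of the limiting criterion
$Q(\bth)=E[\delta\log\{R(T,\bth)/s^{(0)}(T,\bth)\}]$. Thus Condition A follows from the condition of that name in AZS, which asks that $Q$ have a negative definite Hessian at its maximizer $\bth^*$. It implies that, for some $\kappa>0$ and $d_0>0$,
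\begin{equation}\label{sep}
\|\tQ(\bth)\|\ge\kappa\|\bth-\bth^*\|\qquad\text{whenever }\|\bth-\bth^*\|\le d_0 .
\end{equation}
Fix any $d_0$ with this property; the radius used by AZS is one. The effect of estimating $\be$ is expressed by
\begin{align*}
\tH_i(\bth)&=\delta_i\,\frac{S^{(1)}(T_i,\bth)-\be(T_i,\bth)S^{(0)}(T_i,\bth)}{s^{(0)}(T_i,\bth)},\\
\bh_i&=\int_0^{t^*}\frac{Y_i(t)R_i(t,\bth^*)}{s^{(0)}(t,\bth^*)}\{\bxi_i(t,\bth^*)-\be(t,\bth^*)\}\,d\tilde F(t).
\end{align*}
The following results assume GA1--GA3 and Condition A.

\head{Lemma 1.} For $\bth$ and $\bth'$ ranging over any bounded set,
\begin{align}
\bPs_n(\bth)-\frac1n\sum_{i=1}^n\{\tph_i(\bth)-\tH_i(\bth)\}&\preceq\frac1n,\label{lin}\\
\{\bPs_n(\bth)-\tQ(\bth)\}-\{\bPs_n(\bth')-\tQ(\bth')\}&\preceq\rho(\|\bth-\bth'\|).\label{key}
\end{align}

\head{Lemma 2.} The i.i.d.\ vectors $\bphi_i=\tph_i(\bth^*)-\bh_i$ have mean zero and a finite covariance matrix $\bC$, and
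\[
\frac1n\sum_{i=1}^n\{\tH_i(\bth^*)-\bh_i\}\preceq\frac1n .
\]

\head{Theorem 1.} Suppose that $P(\|\hth-\bth^*\|\le d_0)\to1$, and that either

\smallskip
(a) $\hth$ is a local maximizer of $l_p$ with probability tending to one, or

(b) $\sqrt n\,\bPs_n(\hth)\to\bzro$ in probability.

\smallskip\noindent Then
\begin{equation}\label{main}
\sqrt n\,\tQ(\hth)=-\frac1{\sqrt n}\sum_{i=1}^n\{\tph_i(\bth^*)-\tH_i(\bth^*)\}+o_p(1)
=-\frac1{\sqrt n}\sum_{i=1}^n\bphi_i+o_p(1).
\end{equation}
Moreover (a) implies (b), and under (a) both remainders are $O_p(n^{-1/4+\epsilon})$ for every $\epsilon>0$.

\medskip\noindent\emph{Remark}: Case (a) includes a maximizer over $\Theta$ that lies in its interior. Our $\tH_i$ is the quantity defined in the proof of Theorem 1 of AZS. Their statement prints the leading term as $+n^{-1/2}\sum(\tph_i+\tH_i)$. The sign of $\tph_i$ there is a slip: together with (\ref{main}), it would force $n^{-1/2}\sum\tph_i(\bth^*)\to\bzro$. Also, each $\tH_i$ depends on the whole sample, so the limiting covariance has to be computed from the second form in (\ref{main}). The vector $\bphi_i$ has the form found by Lin and Wei (1989), which AZS use for their smooth RC2 estimator.

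\head{Corollary 1.} In the setting of Theorem 1,
\[
\sqrt n(\hth-\bth^*)=-\bLam^{-1}\frac1{\sqrt n}\sum_{i=1}^n\bphi_i+o_p(1)
\ \xrightarrow{\ d\ }\ N\big(\bzro,\ \bLam^{-1}\bC(\bLam^{-1})^T\big).
\]

\section{Summary}

The nonsmoothness of the problem is handled entirely by inequality (\ref{key}), read at three distances. At distance zero it bounds the jumps of the score. At distance of order one it gives a preliminary rate for $\hth$. At distance about $n^{-1/2}$ it gives the expansion.

The proof in AZS uses boundedness of the fitted covariates and a positive lower bound on $s^{(0)}$. The first fails for normal covariates, and the second can fail under left truncation. Neither is used here. Normality enters only through bounds, uniform in $t$, on the exponential moments of $X(t)$ and $G(t)$ and on the density of $G(t)$. As in AZS, it is a hypothesis that $\hth$ falls in a fixed neighborhood of $\bth^*$, and we make no claim that $Q$ has a unique global maximizer.

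\section{Proof of Results}

Let $\bth$ range over a bounded open cube, large enough to contain all the parameter sets above. Throughout, $\alpha$ is an arbitrary number in $(0,1)$. Constants $K$ may depend on exponents such as $\alpha$, but not on $n$, $t$, $\bth$ or the radius $r$ below. A bar denotes an average over the $n$ individuals.

A family of random variables has \emph{bounded moments} if, for each $m$, its $m$-th absolute moments are bounded. The family $\lambda(t)$ is an example, by GA2, GA3 and the normality of $X(t)$ given $\bZ(t)$. If $A,B\ge0$ have bounded moments, H\"older's inequality gives
\begin{equation}\label{hol}
E[AB]\le\big(E[A^{1/(1-\alpha)}B]\big)^{1-\alpha}(EB)^\alpha\le K(EB)^\alpha .
\end{equation}
In particular,
\begin{equation}\label{dF}
d\tilde F(t)\le K\,y(t)^\alpha\,dt .
\end{equation}

We first normalize the weights and center the covariates. Suppressing the arguments $(t,\bth)$, put
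\[
w=\frac{YR}{E(R\mid Y)}=\frac{y\,YR}{s^{(0)}},\qquad
\bc=Y\{\bxi-E(w\bxi\mid Y)\}=Y(\bxi-\be),\qquad \ba=w\bc .
\]
Then $Ew=y$ and $E\ba=\bzro$, and
\begin{equation}\label{dict}
\frac{S^{(1)}}{S^{(0)}}-\be=\frac{\bar\ba}{\bar w},\qquad
\tph_i(\bth)=\delta_i\bc_i(T_i,\bth),\qquad
\tH_i(\bth)=\delta_i\frac{\bar\ba(T_i,\bth)}{y(T_i)} .
\end{equation}

For a function $f(t,\bth)$ of $(t,\bth,Y(t),W(t),\bZ(t))$, let
\[
f^\circ(t)=\sup_{\bth}\|f(t,\bth)\|,\qquad
\Delta_rf(t,\bth)=\sup_{\|\bth'-\bth\|<r}\|f(t,\bth')-f(t,\bth)\| .
\]
For the functions used here, continuity in $\bps$ and right-continuity in $\tau$ allow the suprema to be taken over rational points, so they are measurable. Call $f$ \emph{regular} if $f^\circ(t)$ has bounded moments and $E\Delta_rf(t,\bth)\le Kr^\alpha$ for every $\alpha\in(0,1)$. Two auxiliary lemmas concern such functions.

\head{Lemma 3.} The functions $w$, $\bc$ and $\ba$ are regular. The function $\tQ$ is continuous and is the gradient of $Q$.

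\head{Proof of Lemma 3.} The functions $Y$, $R$, $1/R$ and the first $p+2$ coordinates of $\bxi$ are bounded, together with their Lipschitz constants in $\bth$, by $K\exp(K|G(t)|)$. Hence they are regular. So is the last coordinate of $\bxi$: it is bounded, its oscillation is at most $r+KI\{|G(t)-\tau|\le r\}$, and $G(t)$ has a uniformly bounded density.

Regularity is preserved by sums and, by Jensen's inequality, by conditioning on $Y(t)$. By (\ref{hol}) and the inequalities
\[
\Delta_r(fg)\le f^\circ\Delta_rg+g^\circ\Delta_rf,\qquad
\Delta_r(1/f)\le\{(1/f)^\circ\}^2\Delta_rf,
\]
it is also preserved by products, and by reciprocals for which $(1/f)^\circ$ has bounded moments. Since $1/E(R\mid Y)\le E(1/R\mid Y)$, the first assertion follows.

For any regular $f$, formulas (\ref{int}) and (\ref{hol}) show that
\begin{equation}\label{atT}
\delta f^\circ(T)\text{ has bounded moments},\qquad E[\delta\,\Delta_rf(T,\bth)]\le Kr^\alpha .
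\end{equation}
With $f=\bc$ this gives the continuity of $\tQ$. Finally, $R(t,\cdot)$ is differentiable at a given $\bth$ unless $G(t)=\tau$. This event is null, both at a fixed time and, by (\ref{int}), at a failure time. Dominated convergence therefore gives first $\nabla s^{(0)}=s^{(1)}$ and then, with the Lipschitz bound $\delta\bc^\circ(T)$, $\nabla Q=\tQ$. $\square$

\head{Lemma 4.} Let $f$ be regular and vanish when $Y(t)=0$. Put
\[
D(t,\bth)=\bar f(t,\bth)-Ef(t,\bth),\qquad
D_\delta(\bth)=\frac1n\sum_{i=1}^n\delta_if_i(T_i,\bth)-E[\delta f(T,\bth)] .
\]
Then, with $t$ ranging over the observed failure times,

\smallskip
(i) $\max_jf_j^\circ(t)\preceq1$;

(ii) $D(t,\bth)\preceq\rho(y(t))$;

(iii) $D(t,\bth)-D(t,\bth')\preceq\rho(\|\bth-\bth'\|)$ and $D_\delta(\bth)-D_\delta(\bth')\preceq\rho(\|\bth-\bth'\|)$.

\head{Proof of Lemma 4.} The $n^2$ variables $\delta_if_j^\circ(T_i)$ have bounded moments, by independence if $i\ne j$ and by (\ref{atT}) if $i=j$. Markov's inequality with a high moment gives (i).

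For the rest we may take $f$ real-valued. Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Chapter 2) states that for $n$ i.i.d.\ variables with $|A|\le b$ and variance at most $v$,
\[
P(|\bar A-EA|>z)\le2\exp\{-nz^2/(2v+4bz/3)\},\qquad z>0 .
\]
Suppose instead that $A$ has bounded moments and that $E|A|\le Kx^\alpha$ for every $\alpha$. We claim that, for all $\epsilon\in(0,1)$ and $L>0$, uniformly in $x\ge0$,
\begin{equation}\label{bern}
P\{|\bar A-EA|>2n^{2\epsilon}\rho(x)\}\le Kn^{-L}.
\end{equation}
Put $b=n^\epsilon$ and replace $A$ by $AI(|A|\le b)$. By Markov's inequality this changes the sample with probability $O(n^{-L})$ and changes the mean by $o(1/n)$. The new variance is at most $Kbx^{1-\epsilon}\le Kb^2(x+1/n)=Kb^2n\rho(x)^2$. Since $n\rho(x)\ge1$, Bernstein's bound at $z=b^2\rho(x)$ is at most $2\exp(-b/K)$. This proves (\ref{bern}).

Take a grid of $O(n^{p+3})$ points in the cube such that every parameter value is at distance less than $1/n$ from one of them. For grid points $\bth,\bth'$, the following pairs $(A,x)$ meet the hypotheses of (\ref{bern}):
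\[
\big(f(t,\bth),\ y(t)\big),\qquad
\big(f(t,\bth)-f(t,\bth'),\ \|\bth-\bth'\|\big),\qquad
\big(\Delta_{1/n}f(t,\bth),\ 1/n\big).
\]
For the first pair this follows from $|f|\le f^\circ Y$ and (\ref{hol}), and for the other two from regularity. By (\ref{atT}), the last two pairs also qualify with $\delta f(T,\cdot)$ in place of $f(t,\cdot)$. To use (\ref{bern}) at a failure time $t=T_i$, condition on individual $i$ and apply it to the other $n-1$ individuals. The omitted centered term contributes $\preceq1/n$, by (i).

The number of these applications is polynomial in $n$, so a union bound gives (ii) and (iii) on the grid. The third pair shows that the sample means of the oscillations $\Delta_{1/n}$, like their expectations, are $\preceq1/n$. Hence moving a parameter value to its nearest grid point changes $D$ and $D_\delta$ by $\preceq1/n$. Since $1/n\le\rho(x)$ and $\rho(x+2/n)\le\sqrt3\,\rho(x)$, the bounds extend to the whole cube. $\square$

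\head{Proof of Lemma 1.} Let $B_n=\sum_i\delta_i/\{ny(T_i)\}$. By subadditivity of $x\mapsto x^\alpha$ and (\ref{dF}),
\[
E\,B_n^\alpha\le n^{1-\alpha}\int y^{-\alpha}\,d\tilde F\le Kn^{1-\alpha}.
\]
Markov's inequality with $\alpha$ close to one gives $B_n\preceq1$.

At a failure time, $\bd=\bar\ba/\bar w$ is a weighted average of the $\bc_j$, so $\bd\preceq1$ by Lemma 4(i). By Lemma 4(ii), both $\bar\ba$ and $y-\bar w$ are $\preceq\rho(y)$. Now use the identity
\[
y\bd-\bar\ba=(y-\bar w)\,\bd
\]
twice. The first use gives $\bd\preceq\rho(y)/y$, and the second then gives
\[
\bd-\frac{\bar\ba}{y}\preceq\frac{\rho(y)^2}{y^2}=\frac1{ny}+\frac1{(ny)^2}.
\]
Sum over the failure times and divide by $n$. By (\ref{dict}), the left side of (\ref{lin}) is $\preceq(B_n+B_n^2)/n\preceq1/n$, as claimed.

For (\ref{key}), apply Lemma 4(iii) to the two averages in (\ref{lin}). With $f=\bc$, it shows that the increment of $n^{-1}\sum\tph_i-\tQ$ between $\bth$ and $\bth'$ is $\preceq\rho(\|\bth-\bth'\|)$. With $f=\ba$, whose mean is zero, it shows that the increment of $n^{-1}\sum\tH_i$ is $\preceq B_n\,\rho(\|\bth-\bth'\|)$. Adding these bounds gives (\ref{key}). $\square$

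\head{Proof of Lemma 2.} Fix $\bth=\bth^*$, so that $\bh_j=\int(\ba_j/y)\,d\tilde F$. Let $J=\{t:y(t)\ge n^{-2}\}$, and let $\bh_j^J$ be the same integral restricted to $J$. By (\ref{hol}), both $E\|\ba\|$ and $E\|\ba\|^2$ are at most $Ky^\alpha$. Taking $\alpha=3/4$ here and in (\ref{dF}), and using Minkowski's inequality for the first bound, we get
\[
(E\|\bh_j\|^2)^{1/2}\le K\!\int y^{1/8}dt<\infty,\qquad
E\|\bh_j-\bh_j^J\|\le K\!\int_{J^c}y^{1/2}dt\le\frac Kn,\qquad
n\!\int_{J^c}d\tilde F\le\frac K{\sqrt n}.
\]
Also $E\bh_j=\bzro$ by Fubini's theorem. Together with (\ref{atT}) and $\tQ(\bth^*)=\bzro$, this proves the assertion about $\bphi_i$.

The second bound allows us to replace $\bh_j$ by $\bh_j^J$. By the third, all failures occur in $J$ with probability tending to one, and then
\[
\frac1n\sum_i(\tH_i-\bh_i^J)=\frac1{n^2}\sum_{i,j}\bk_{ij},\qquad
\bk_{ij}=\delta_iI(T_i\in J)\frac{\ba_j(T_i)}{y(T_i)}-\bh_j^J .
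\]
By Lemma 4(i), the diagonal terms contribute $\preceq(B_n+1)/n\preceq1/n$. For $i\ne j$, the vector $\bk_{ij}$ has conditional mean zero given either individual $i$ or individual $j$. Two such terms are therefore uncorrelated unless they involve the same pair of individuals, and
\[
E\Big\|\frac1{n^2}\sum_{i\ne j}\bk_{ij}\Big\|^2\le\frac2{n^2}E\|\bk_{12}\|^2
\le\frac2{n^2}\int_J\frac{E\|\ba\|^2}{y^2}\,d\tilde F
\le\frac K{n^2}\int_Jy^{2\alpha-2}dt\le Kn^{-2+4(1-\alpha)} .
\]
Since $\alpha<1$ is arbitrary, these terms also contribute $\preceq1/n$. $\square$

\head{Proof of Theorem 1.} Suppose first that (a) holds. The function $l_p$ is smooth in $\bps$, so the first $p+2$ coordinates of $\bPs_n(\hth)$ vanish. In $\tau$ it is continuous and piecewise smooth. Its right derivative is the last coordinate of $n\bPs_n$, and its left derivative is the left limit of that coordinate. At a local maximum zero lies between the two, so
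\[
\|\bPs_n(\hth)\|\le\lim_{\tau\uparrow\hat\tau}\|\bPs_n(\hat\bps,\hat\tau)-\bPs_n(\hat\bps,\tau)\|\preceq\rho(0)=\frac1n,
\]
by (\ref{key}) and the continuity of $\tQ$. Thus (b) holds.

Now assume (b). By (\ref{lin}) and Lemma 2,
\begin{equation}\label{score}
\bPs_n(\bth^*)-\frac1n\sum_{i=1}^n\bphi_i\preceq\frac1n,
\end{equation}
and so $\bPs_n(\bth^*)=O_p(n^{-1/2})$. Since (\ref{key}) holds for all pairs simultaneously, we may apply it to $\bth^*$ and $\hth$:
\begin{equation}\label{last}
\tQ(\hth)+\bPs_n(\bth^*)-\bPs_n(\hth)\preceq\rho(\|\hth-\bth^*\|).
\end{equation}
With probability tending to one the right side is at most $\rho(d_0)\le Kn^{-1/2}$. Hence $\tQ(\hth)\preceq n^{-1/2}$, and (\ref{sep}) gives $\hth-\bth^*\preceq n^{-1/2}$. The right side of (\ref{last}) is therefore $\preceq n^{-3/4}$. Multiplying by $\sqrt n$, we obtain, for every $\epsilon>0$,
\[
\sqrt n\,\tQ(\hth)=-\sqrt n\,\bPs_n(\bth^*)+\sqrt n\,\bPs_n(\hth)+O_p(n^{-1/4+\epsilon}).
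\]
Substituting (\ref{lin}) or (\ref{score}) gives the two forms of (\ref{main}). Under (a) we have $\sqrt n\,\bPs_n(\hth)\preceq n^{-1/2}$, which gives the stated rate. $\square$

\head{Proof of Corollary 1.} By (\ref{main}) and (\ref{sep}), $\hth-\bth^*=O_p(n^{-1/2})$. Condition A then gives $\sqrt n\,\tQ(\hth)=\bLam\sqrt n(\hth-\bth^*)+o_p(1)$. Insert this in (\ref{main}), multiply by $\bLam^{-1}$, and apply the central limit theorem to the $\bphi_i$. $\square$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Agami, S., Zucker, D. M. and Spiegelman, D. (2018). Cox model with covariate measurement error and unknown changepoint. arXiv:1808.08229.
\item Agami, S., Zucker, D. M. and Spiegelman, D. (2020). Estimation in the Cox survival regression model with covariate measurement error and a changepoint. \emph{Biometrical Journal} 62, 1139--1163.
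\item Bahadur, R. R. (1966). A note on quantiles in large samples. \emph{Annals of Mathematical Statistics} 37, 577--580.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.
\item Erd\H{o}s, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. \emph{Annales Henri Poincar\'e} 14, 1837--1926.
\item Gandy, A., Jensen, U. and L\"utkebohmert, C. (2005). A Cox model with a change-point applied to an actuarial problem. \emph{Brazilian Journal of Probability and Statistics} 19, 93--109.
\item He, X. and Shao, Q.-M. (1996). A general Bahadur representation of M-estimators and its application to linear regression with nonstochastic designs. \emph{Annals of Statistics} 24, 2608--2630.
\item Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report; arXiv:1107.3806.
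\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19, 293--325.
\item Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. \emph{Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability} 1, 221--233.
\item Jensen, U. and L\"utkebohmert, C. (2008). A Cox-type regression model with change-points in the covariates. \emph{Lifetime Data Analysis} 14, 267--285.
\item K\"uchenhoff, H. and Wellisch, U. (1997). Asymptotics for generalized linear segmented regression models with an unknown breakpoint. Discussion paper, SFB 386, University of Munich.
\item Lin, D. Y. and Wei, L. J. (1989). The robust inference for the Cox proportional hazards model. \emph{Journal of the American Statistical Association} 84, 1074--1078.
\end{list}

\end{document}
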